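# Proof Set Identification in Minimax Games with Transpositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax games whose terminal states are observed with noise, and ask how much harder it is to find a way of playing on after the best move than to name that move. In the terminology of Huang et al. (2017), the learner must also return a lower proof set. We compare the worst-case sample complexities of the two tasks in games where different first moves share no terminal state. If the minimal lower proof sets have at most $k$ elements, the largest possible ratio is $\sqrt k$, up to logarithmic factors. In particular, there are games with $L$ terminal states in which about $L^{8/9}/\Delta^2$ samples identify the best move on every instance with gap $\Delta$, while any learner that returns a proof set, LUCB-micro included, needs about $L/\Delta^2$. The same arguments show that the zero-error and bounded-error query complexities of a monotone Boolean function can be polynomially far apart, but never quadratically.

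## 1. Introduction

Huang et al. (2017) consider best move identification in minimax games of arbitrary depth, in which several histories may lead to the same terminal state. Their lower bound is expressed through *proof sets*. A lower proof set of a move is a set of terminal states in which the first player can force the game to end after making that move. It is what the player needs in order to profit from the move. Their algorithm, LUCB-micro, has such a set in hand whenever it stops, although the task does not ask for one. We ask whether this by-product is free.

Earlier work on noisy game search bounds the cost of the move alone. This includes methods that propagate confidence intervals (Teraoka et al., 2014; Garivier et al., 2016; Kaufmann and Koolen, 2017) and methods that are optimal as the risk vanishes (Degenne et al., 2019). Closer in spirit, Pelissier (2026) shows, in a Bayesian model of one-player search graphs, that certifying the root decision can be much cheaper than identifying the best outcome. Our comparison is between worst cases over all instances of one game, so a separation needs a learner that is fast on every instance.

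Without noise, the question compares the bounded-error query complexity $R(F)$ of a monotone Boolean function with the cost of finding a certificate, and hence with the zero-error complexity $R_0(F)$. The classical bound for monotone functions is $R_0=O(R^2)$ (Nisan, 1991). Certification algorithms that use $F$ as a subroutine make a number of calls at least linear in the certificate size (Blanc et al., 2022; Gupta and Manoj, 2022). There is no polynomial gap for balanced AND–OR trees (Santha, 1995), nor for recursively composed monotone functions (Al-Dhalaan and Ben-David, 2026). Polynomial gaps are known without monotonicity, where they can be nearly quadratic (Ambainis et al., 2017; see also Ben-David and Kothari, 2026). To the best of our knowledge, neither a polynomial gap nor a subquadratic bound was known for monotone functions.

We prove both. After fixing the setting (Section 2), we construct a monotone function whose certificates are harder to find than its value by a factor of nearly $\sqrt k$ (Section 3). We then turn it into a noisy game (Section 4). Next, we give an algorithm that extracts a certificate from about $\sqrt k$ runs of any bounded-error algorithm, by recording which bits those runs read (Section 5). This gives the matching upper bound for games (Section 6). Proofs are in the appendices.

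### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbb I\{\cdot\}$ for an indicator, and $1_B$ for the indicator vector of a set $B$. Vectors are ordered componentwise. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of the logarithm of the number of variables or terminal states. All implied constants are absolute.

## 2. Problem setup

A game $G$ is a finite rooted tree whose inner nodes are maximizing or minimizing. Its leaves are mapped onto a set $[L]$ of terminal states. The map need not be injective, which is how transpositions enter. The root has $K\ge2$ children, the first moves. For $\mu\in[0,1]^L$, let $f_j(\mu)$ be the minimax value of move $j$. In each round the learner chooses $i\in[L]$ and observes an independent $\mathcal N(\mu_i,1)$ sample. Let $\mathcal S_\Delta$ be the set of $\mu$ for which one move is better than all others by at least $\Delta$.

Let $F_j$ be the restriction of $f_j$ to $\{0,1\}^L$. It is monotone, and since thresholding commutes with $\min$ and $\max$,
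$$\mathbb I\{f_j(\mu)\ge\theta\}=F_j\big((\mathbb I\{\mu_i\ge\theta\})_{i\in[L]}\big).\tag{1}$$
Thus $B$ is a *lower proof set* of move $j$, in the sense of Huang et al. (2017), exactly when $F_j(1_B)=1$. Let $k(G)$ be the largest size of an inclusion-minimal lower proof set of any first move.

**Definition 1 (The two tasks).** A learner *identifies the move* if it returns the best first move. It *identifies a proof set* if it returns a move $J$ and a lower proof set $B$ of $J$ with
$$\min_{i\in B}\mu_i\ \ge\ \max_{j\ne J}f_j(\mu).\tag{2}$$
Let $T_{\rm move}(G,\Delta)$ and $T_{\rm proof}(G,\Delta)$ be the least sample budgets with which a randomized learner that knows $G$ and $\Delta$ succeeds with probability at least $0.9$ on every $\mu\in\mathcal S_\Delta$. For each task put
$$C_\bullet(G)=\sup_{0<\Delta\le1/2}\Delta^2\,T_\bullet(G,\Delta).$$

Condition (2) forces $J$ to be the best move, so $C_{\rm move}\le C_{\rm proof}$. LUCB-micro stops when its confidence bounds $\underline\mu,\overline\mu$ satisfy $f_J(\underline\mu)\ge\max_{j\ne J}f_j(\overline\mu)$. If these bounds are valid, then $B=\{i:\underline\mu_i\ge f_J(\underline\mu)\}$ is a lower proof set satisfying (2).

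We call $G$ *separated* if no terminal state can be reached after two different first moves. Transpositions below a first move are unrestricted. The condition excludes games in which one move dominates the others identically and can be named without sampling.

**The Boolean setting.** Let $F$ be a nonconstant monotone Boolean function. We write $R(F)$ for the least worst-case number of queries that computes $F$ with error at most $1/3$. We write $R_0(F)$ for the least worst-case expected number of queries that computes it without error.

A *witness* for $x$ is a set $B$ with $1_B\le x$ and $F(1_B)=1$. A *minterm* is a minimal set of bits whose being one forces $F=1$, and a *maxterm* is a minimal set whose being zero forces $F=0$. A bit is *pivotal* for $x$ if flipping it changes $F(x)$. An algorithm with error at most $1/3$ must query each pivotal bit with probability at least $1/3$. Hence every input has at most $3R(F)$ pivotal bits, and all minterms and maxterms have size at most $3R(F)$.

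## 3. Lower bound: Boolean setting

Throughout this section $u$ is a sufficiently large power of two and $\lambda=\log_2u$.

**Theorem 1 (Witnesses can be hard to find).** There are a monotone function $F$ of $\tilde\Theta(u^9)$ variables, a distribution $\mathcal D$ on $F^{-1}(1)$, and a number $q^*=\tilde\Theta(u^9)$ such that:

1. every minterm of $F$ has size $\tilde O(u^2)$;
2. $R(F)=\tilde O(u^8)$;
3. an algorithm making at most $q^*$ queries returns a witness for $x\sim\mathcal D$ with probability at most $1/20$.

The function follows a hidden path of $u$ steps. A step costs about $u^8$ queries to find, but only $u^7$ to check. Every witness reveals the whole path. On the other hand, the path can end in rejection only if part of the input has been erased. We arrange that erasures extensive enough to matter give the path away.

The variables come in $N$ pairs, called *positions*. A position stores the indicator vector of a subset of $\{0,1\}$, so the order on inputs is positionwise inclusion. We identify a bit with the corresponding singleton. A position is *erased* if it is empty, and $e(S)$ denotes the fraction of erased positions in a set $S$.

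The first ingredient stores one bit. The bit is hard to read, survives erasures, and has short certificates.

**Lemma 2 (Cells).** There are $t=\Theta(u^2\lambda^7)$, $d=\Theta(u^2\lambda^6)$, $\sigma=\Theta(\lambda^{-2})$, a monotone map $\rho$ from the contents of $t$ positions to subsets of $\{0,1\}$, and distributions $\mathcal D_0,\mathcal D_1$ on $\{0,1\}^t$ such that:

- (a) if $b\in\rho(z)$, then $b\in\rho(z')$ for some $z'\le z$ with $O(\lambda)$ variables equal to one;
- (b) $\rho(z)\neq\emptyset$ if at most $5\sigma t$ positions are erased;
- (c) $\rho=\{b\}$ on the support of $\mathcal D_b$, and the transcripts of any $d$ adaptive queries under $\mathcal D_b$ and under uniform bits are within total variation distance $u^{-10}$.

We call $\rho(z)$ the *reading* of the cell. Let $\eta=\sigma/u$, let $s$ be the power of two in $[u^4\lambda^6,2u^4\lambda^6)$, and let $\mathcal A=[u+1]^7$. The second ingredient is a family of random threshold formulas in the manner of Valiant (1984) and Talagrand (1996).

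**Lemma 3 (Guards).** For $0\le j<u$ and $a\in\mathcal A$ there are monotone predicates $g_{j,a}$ on $s$ positions, with minterms of size $O(u\lambda^3)$, such that for every $j$ and every input:

- (a) if the erased fraction is at most $j\eta$, then $g_{j,a}$ holds for all $a$;
- (b) if the erased fraction is at least $(j+1)\eta$, then $g_{j,a}$ holds for fewer than $s$ letters $a$.

Consider the tree whose nodes are the words over $\mathcal A$ of length at most $u$. Each node owns a *hint* of $O(u\lambda)$ cells and seven $u\times u$ *tables*. Each table *entry* consists of $s$ *records*. Each record consists of $\log_2s+1$ cells, which spell a key in $\{0,\dots,s-1\}$ and a one-bit label. A node thus owns $\nu=\Theta(u^2s\lambda)$ cells.

All nodes share the same positions. Put $W=\lceil4(u+1)\nu/\sigma\rceil$ and $N=tW=\tilde\Theta(u^9)$. Each cell $c$ has a *support* $S_c$ of $t$ positions, and each node $\alpha$ has a *guard set* $S_\alpha$ of $s$ positions. Define the tolerance $\tau(S)$ to be $\sigma$ for supports and $\eta$ for guard sets. Finally, let $q_0=u^2s/2^{10}$, $q=uq_0/4$ and $q^*=\lfloor qd/2\rfloor$.

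**Lemma 4 (Layout).** The supports and guard sets can be chosen so that:

- (a) the cells on any root-to-leaf path have pairwise disjoint supports;
- (b) for every input, fewer than $N$ of the sets satisfy $|e(S)-e([N])|>\tau(S)$;
- (c) for every set $Q$ of at most $q^*$ positions, fewer than $q$ cells satisfy $|S_c\cap Q|>d$.

A record *can be read as* any string obtained by choosing one element from the reading of each of its cells. The *reading of an entry* contains $b$ if some record can be read as key $0$ with label $b$, or if two different records can be read with the same key.

Let $A_\alpha$ be the set of letters $a=(a_1,\dots,a_7)$ such that, in each table $i$ of $\alpha$:

- every column before column $a_i$ has an entry whose reading contains $0$;
- if $a_i\le u$, the reading of every entry of column $a_i$ contains $1$.

All these sets are monotone in the input. If every cell of $\alpha$ has a nonempty reading, then so does every entry, by the pigeonhole principle, and hence $A_\alpha\ne\emptyset$.

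The hint of the child $\alpha a$ lists $u$ row numbers and $2u$ record numbers for each table $i$ of $\alpha$. It thereby *designates* one entry in each column before $a_i$, with expected label $0$. All entries of column $a_i$ are also designated, with expected label $1$. The hint further designates one record in each of these entries. The tables with pointers to zeros follow Göös et al. (2015). Storing the pointers at an address that is hard to compute is the cheat-sheet idea of Aaronson et al. (2016).

To *inspect* a reading means to reject if it is empty, to accept if it is $\{0,1\}$ or an unexpected bit, and otherwise to continue. No bit of a hint is unexpected. Inspections are made in a fixed order.

> **Algorithm 1 (The walk that defines $F$).** Start with $\alpha$ at the root. While $|\alpha|<u$:
>
> 1. Reject if $A_\alpha=\emptyset$, and accept if $|A_\alpha|\ge2$. Otherwise let $A_\alpha=\{a\}$.
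> 2. $\mathrm{Test}(\alpha,a)$: reject if $g_{|\alpha|,a}$ fails on $S_\alpha$. Inspect the hint cells of $\alpha a$. Then inspect the cells of the designated records, expecting key $0$ and the expected label.
> 3. $\mathrm{Confirm}(\alpha,a)$: inspect the readings of the designated entries, expecting their labels.
> 4. Move to $\alpha a$.
>
> Accept on reaching a leaf.

We set $F(x)=1$ when the walk accepts. Test and Confirm make sense for any letter $a$, and we say that they *pass* if they neither accept nor reject.

**Lemma 5.** The function $F$ is monotone. If $\mathrm{Test}(\alpha,a)$ passes, then $a\in A_\alpha$. If $\mathrm{Confirm}(\alpha,a)$ passes as well, then $A_\alpha=\{a\}$.

## 4. Lower bound for minimax games

To pass from queries to samples we use a standard bisection argument.

**Lemma 6 (Noisy evaluation).** In any game and for any $\Delta\le1/2$, $O(R(F_j)\log(2L)/\Delta^2)$ samples suffice to estimate $f_j(\mu)$ within $\Delta/8$ with probability at least $0.98$.

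Let $G_u$ be the following separated game with $L=2N+1$ terminal states. Move 2 ends the game in state $L$. After move 1, the maximizer chooses a set $B\subset[2N]$ with $F(1_B)=1$, and the minimizer then chooses a terminal state in $B$. Thus $F_1=F$.

**Theorem 7 (Lower bound).** The game $G_u$ has $L=\tilde\Theta(u^9)$ and $k(G_u)=\tilde O(u^2)$. For every $\Delta\le1/2$,
$$T_{\rm move}(G_u,\Delta)=\tilde O(L^{8/9})/\Delta^2,\qquad T_{\rm proof}(G_u,\Delta)=\tilde\Omega(L)/\Delta^2 .$$
More precisely, below a budget of the latter order, every learner identifies a proof set with probability at most $0.1$ on some $\mu\in\mathcal S_\Delta$. Consequently,
$$C_{\rm proof}(G_u)=\tilde\Omega\big(\sqrt{k(G_u)}\big)\,C_{\rm move}(G_u).$$

**Remark 8.** At any risk $\delta\le0.1$, LUCB-micro therefore takes $\tilde\Omega(L)/\Delta^2$ samples with probability at least $0.8$ on some instance of $G_u$. No change of sampling rule can avoid this while its stopping rule is kept.

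The fast learner does not need to know $\Delta$. For $m=1,2,\dots$, it can estimate both values within $2^{-m}/8$, using medians to bring each risk down to $\delta/(4m^2)$, and stop once the estimates differ by more than $2^{-m}/4$. With probability $1-\delta$ this is correct and costs an extra factor $O(\log(\log(2/\Delta)/\delta))$.

## 5. Upper bound

We now show that no function has a substantially larger gap. The algorithm repeatedly deletes a small random fraction of the ones of the input. If such a deletion usually preserves $F=1$, the input quickly becomes sparse. If it does not, many bits become pivotal along the way, and any correct evaluation algorithm must read them. The dichotomy comes from the parallel search algorithm of Karp, Upfal and Wigderson (1988). Here the queries of the evaluation algorithm replace their parallel tests of all elements, and progress is measured against the size of a minterm.

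Let the minterms of $F$ have size at most $k$, where we may assume $k\le3R(F)$. Put
$$\ell=\log(300R(F)),\qquad \epsilon=\frac1{2\sqrt k},\qquad r=\lceil16\sqrt k\,\ell\rceil .$$
Let Eval be the majority vote of $O(\ell)$ runs of an optimal bounded-error algorithm. We choose the number of runs so that, on every input, with probability at least $1-1/(100r)$, Eval is correct and queries every pivotal bit.

> **Algorithm 2 (Thin and freeze).** Set $y\leftarrow x$ and $P\leftarrow\emptyset$. For $m=1,\dots,r$:
>
> 1. Draw $p_m$ uniformly from $[0,\epsilon]$.
> 2. Form $y'$ from $y$ by setting each bit outside $P$ to zero, independently with probability $p_m$.
> 3. Run Eval on $y'$, and add every index that it queries to $P$.
> 4. If Eval returned $1$, set $y\leftarrow y'$.
>
> Return $\{i\in P:x_i=1\}$.

The vectors $y$ and $y'$ are evaluated lazily, so only the bits of $x$ in $P$ are read.

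**Theorem 9 (Finding a witness).** Algorithm 2 makes $O\big(\sqrt k\,R(F)\log^2(2R(F))\big)$ queries. If $F(x)=1$, it returns a witness for $x$ with probability at least $1/3$.

**Corollary 10.** Every nonconstant monotone Boolean function satisfies
$$R_0(F)=O\big(R(F)^{3/2}\log^2(2R(F))\big).$$
The functions of Theorem 1 satisfy $R_0(F)=\tilde\Omega(R(F)^{9/8})$.

## 6. Proof set identification in minimax games

In a separated game, a learner that identifies the best move can also compute each $F_j$. Using it as the evaluation algorithm in Algorithm 2 gives the converse of Theorem 7.

**Theorem 11 (Upper bound).** Every separated game satisfies
$$C_{\rm proof}(G)=O\big(\sqrt{k(G)}\,\log^3(2L)\big)\,C_{\rm move}(G).$$

**Remark 12.** The factor does not depend on the depth or on the number of first moves. Applied to $G_u$, the theorem shows that $k(G_u)=\tilde\Theta(u^2)$. Thus $L$ is polynomial in $k$ in the extremal games, and their ratio $C_{\rm proof}/C_{\rm move}$ is $\sqrt k$ up to powers of $\log k$.

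## 7. Discussion and Conclusions

**Must a learner find the proof in order to know the move?** No. Identifying a proof set can cost a factor $\tilde\Theta(\sqrt k)$ more in the worst case, and this is the largest possible factor in separated games. Stopping rules that propagate confidence intervals can therefore be polynomially suboptimal even in the worst case over instances.

**What the results leave open.** The bounds match in terms of $k$. In terms of $R(F)$ alone, the best exponent in Corollary 10 lies between $9/8$ and $3/2$, and we have not determined it. Theorem 11 compares the constants $C_\bullet$, rather than the budgets at each fixed $\Delta$. Finally, we count only samples. The game $G_u$ has exponentially many histories, and we do not know whether a game graph of polynomial size can give the same separation.

## Appendix A. Proofs for Section 3

### Proof of Lemma 2

Let $n=u^2\lambda^6$, $w=30\lambda$, $t=n+2^{10}nw$, $d=\lfloor n/2^{10}\rfloor$ and $\sigma=n/(50wt)$. Draw $8n2^w$ independent *terms*. A term consists of a uniform $w$-subset $Y$ of the first $n$ positions, a uniform bit pattern on $Y$, and a uniform $w$-subset $V$ of the remaining positions.

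Put $b\in\rho(z)$ if, for some term, one can choose an element of $z_i$ for each $i\in Y\cup V$ so that the pattern on $Y$ is matched and the bits on $V$ have parity $b$. This map is monotone and satisfies (a).

For (b), note that $5\sigma t=n/(10w)$. Fix an erased set of at most this size, and one bit for each of the first $n$ positions. There are at most $(t+1)^{n/(10w)}2^n\le4^n$ such choices. A random term avoids the erased set and matches the bits with probability at least $0.8\cdot2^{-w}$. So (b) fails with probability at most $4^ne^{-6.4n}=o(1)$.

For (c) we need two more properties. Both use the fact that a uniform $w$-subset has at least $w/2$ elements in a fixed set of density $p$ with probability at most $2^wp^{w/2}$.

First, say that a set of positions *touches* a term if it contains at least half of $Y$ or at least half of $V$. A fixed set of at most $d$ positions touches a random term with probability at most $2^{1-4w}$. It therefore touches $t$ terms with probability at most $(8n2^w\cdot2^{1-4w})^t\le4^{-t}$. By a union bound, with probability $1-o(1)$ every such set touches fewer than $t$ terms.

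Second, say that $y\in\{0,1\}^n$ *selects* the terms whose patterns it matches. Call $y$ *good* if every selected term has more than $w/2$ *private* positions in $V$, meaning positions that belong to no other selected term. A fixed $y$ selects at most $16n$ terms, except with probability $e^{-8n/3}$. In that case their sets $V$ cover at most a $2^{-6}$ fraction of the last $t-n$ positions. So $y$ fails to be good with probability at most $e^{-8n/3}+16n2^{-2w}$. By Markov's inequality, with probability $1-o(1)$ all but a $2^{-w}$ fraction of the strings $y$ are good.

Fix terms with all these properties. Under $\mathcal D_b$, let $y$ be a uniform good string. Let the remaining bits $v$ be uniform subject to every selected term having parity $b$. The private positions make this system solvable. Some term is selected, by (b), so the reading is $\{b\}$.

Now run a decision tree of depth $d$ on a uniform pair $(y,v)$. When the queried set first touches a term, at least $w/2$ positions of its set $Y$ are unread. The term is then selected with conditional probability at most $2^{-w/2}$. Hence, except with probability
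$$2^{-w}+t2^{-w/2}\le u^{-10},$$
the string $y$ is good and no selected term is touched.

For such a pair of $y$ and a transcript, every parity equation contains an unread private position. Given $y$, the queried bits of $v$ are therefore uniform under $\mathcal D_b$ too. Since $y$ has probability at least $2^{-n}$ under $\mathcal D_b$, each such pair is at least as likely under $\mathcal D_b$ as under uniform bits. This proves (c). ∎

### Proof of Lemma 3

Let $h=\lceil14\lambda/\eta\rceil=O(u\lambda^3)$. Independently for each $(j,a)$, draw $\lceil2s(1-j\eta)^{-h}\rceil$ uniform tuples from $[s]^h$. Let $g_{j,a}$ hold if one of its tuples contains no erased position.

Fix one of the $2^s$ erasure patterns. If its erased fraction is at most $j\eta$, then $g_{j,a}$ fails with probability at most $e^{-2s}$. If the fraction is at least $(j+1)\eta$, then $g_{j,a}$ holds with probability at most
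$$3s(1-\eta)^h\le3su^{-14}\le\frac1{4|\mathcal A|}.$$
In that case $s$ of the predicates hold with probability at most $4^{-s}$. The total failure probability is at most $u2^s(|\mathcal A|e^{-2s}+4^{-s})=o(1)$. ∎

### Proof of Lemma 4

Choose the guard sets uniformly and independently. Split the positions into $t$ blocks of size $W$, and generate the supports one at a time, ancestors first. A cell takes one position from each block. This position is uniform among those not yet used by cells of the same node or of its ancestors. This gives (a), and at most a $\sigma/4$ fraction of any block is ever excluded.

Let $M$ be the total number of sets. Then
$$\log M=O(u\lambda),\qquad \tau(S)^2|S|=\Omega(u^2\lambda^2)\quad\text{for every set }S.\tag{3}$$

For (b), fix one of the $2^N$ erasure patterns. Given all earlier choices, the mean of $e(S)$ is within $\tau(S)/4$ of $e([N])$. By Hoeffding's inequality, $S$ deviates by more than $\tau(S)$ with conditional probability at most $2e^{-\tau(S)^2|S|}\le1/(4M)$. Thus (b) fails with probability at most $2^NM^N(4M)^{-N}=2^{-N}$.

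If (c) fails, there are $q$ supports with more than $qd$ incidences with a set of at most $qd/2$ positions. List them in order of generation. At least $v=\lceil qd/2\rceil$ of their $qt$ choices repeat a position of an earlier support in the list. For a fixed list, each choice does so with conditional probability at most $2q/W$. The probability of $v$ repetitions is therefore at most
$$\binom{qt}{v}\Big(\frac{2q}W\Big)^v\le\Big(\frac{4eqt}{dW}\Big)^v\le2^{-v},$$
since $t/d=O(\lambda)$ and $q/W=O(\lambda^{-3})$. A union bound over the lists gives $(M2^{-d/2})^q=o(1)$. ∎

### Proof of Lemma 5

Let $x\le x'$. If the two walks make the same observations throughout, they give the same answer. Otherwise consider the first observation on which they differ. If it is a guard, the walk on $x$ rejects. If it is a reading or a set $A_\alpha$, the set for $x$ is strictly contained in the set for $x'$. Then either the first is empty and the walk on $x$ rejects, or the second has at least two elements and the walk on $x'$ accepts. In every case $F(x)\le F(x')$.

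If Test passes, the reading of each designated entry contains its expected label, so $a\in A_\alpha$. If Confirm also passes, these readings contain nothing else. In table $i$, the designated zeros then exclude all values below $a_i$, and column $a_i$ excludes all values above $a_i$. ∎

### Proof of Theorem 1

**Part 1: minterms.** Let $F(x)=1$. For each step of the walk, keep enough ones of $x$ to certify the guard, every element of every inspected reading, and $\min\{2,|A_\alpha|\}$ elements of $A_\alpha$. Set all other variables to zero.

An element of the reading of an entry needs $O(\lambda^2)$ ones, so a step needs $O(u\lambda^3)$. On the reduced input the walk makes the same observations, except that a final set $A_\alpha$ may shrink while keeping two elements. So it still accepts. Hence every minterm has size $O(u^2\lambda^3)$.

**Part 2: evaluating $F$.** Read each position independently with probability $1/u$. For a set $S$, let $\hat e(S)$ be $u/|S|$ times the number of erased positions seen in $S$, and put $\hat e=\hat e([N])$. By Bernstein's inequality, an error larger than $\tau\le1$ in $\hat e(S)$ has probability at most $2\exp(-\tau^2|S|/(3u))$. By (3), with probability $1-o(1)$ we read at most $2N/u$ positions and
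$$|\hat e-e([N])|\le\eta,\qquad |\hat e(S)-e(S)|\le\tau(S)\quad\text{for all supports and guard sets}.$$
Assume this from now on.

*Flag* a node if its guard set or the support of one of its cells has $|\hat e(S)-\hat e|>3\tau(S)$. By Lemma 4(b), fewer than $N$ nodes are flagged. Every set of an unflagged node satisfies
$$|e(S)-\hat e|\le4\tau(S).\tag{4}$$

We follow the walk from the root. At a node $\alpha$ of depth $j<u$, we proceed as follows.

1. If the subtree of $\alpha$, including $\alpha$, has no flagged node and $\hat e\le(j-4)\eta$, accept.
2. Read $S_\alpha$ and form a list of letters. Include the letter of a child whose subtree has the most flagged nodes. If fewer than $s$ letters satisfy their guards, include all of them.
3. Run Test on the listed letters. If one passes, run Confirm on the first that does. If this passes too, move to that child.
4. If no move was made, read all tables of $\alpha$ and carry out the true step of the walk. Call this step *expensive*.

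The moves in item 3 are correct by Lemma 5. Suppose item 1 accepts. By (4), every guard set in the subtree has erased fraction at most $j\eta$, and every support there has erased fraction at most $5\sigma$. By Lemmas 3(a) and 2(b), no guard in the subtree fails and no reading or set $A_\beta$ there is empty. So the walk cannot reject, and the answer is correct.

By Lemma 5, a step is expensive only if the walk ends there or moves to an unlisted child. The first happens at most once. For the second there are two cases.

- The subtree of $\alpha$ contains flagged nodes. The move then at least halves their number, so this happens at most $1+\log_2N$ times.
- It contains none. The true letter satisfies its guard but is unlisted, so Lemma 3(b) gives $e(S_\alpha)<(j+1)\eta$. Together with (4) and item 1, this gives $(j-4)\eta<\hat e<(j+5)\eta$. At most nine depths satisfy this.

There are thus $O(\log N)$ expensive steps, each costing $O(\nu t)=\tilde O(u^8)$ queries. At every node, items 2 and 3 read $s$ positions, run at most $s$ Tests of $O(u\lambda)$ cells each, and run one Confirm of $O(us\lambda)$ cells. This is $\tilde O(u^7)$ queries per node. With the initial sample, the total is $\tilde O(u^8)$. We abort if this budget is exceeded.

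**Part 3: finding a witness.** To draw from $\mathcal D$, choose independent uniform letters $a^{(1)},\dots,a^{(u)}\in[u]^7$. They define a path $\alpha_0,\dots,\alpha_u$. Independently for each $j$, fill the tables of $\alpha_{j-1}$ as follows.

- In every column, give one uniformly random entry the bit $0$ and the other entries the bit $1$.
- In every entry, let the keys be a uniform permutation. The record with key $0$ has the entry's bit as its label, and the other labels are $0$. Call the result the *null tables*.
- In each table $i$, change the bit of the zero entry of column $a^{(j)}_i$ to $1$. This alters one record.

Let the hint of $\alpha_j$ designate the correct entries and records. Give all remaining cells on the path the bit $0$. Fill the support of each path cell with bit $b$ by an independent draw from $\mathcal D_b$, which Lemma 4(a) allows. Fill all other positions with uniform bits.

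Nothing is erased, so the walk on $x$ sees only the intended singletons and accepts at $\alpha_u$. If $B$ is a witness, the walk on $1_B\le x$ makes the same observations, since it would reject at the first difference. So a witness determines $\alpha_u$. It suffices to bound the probability of naming $\alpha_u$ after reading $q^*$ positions.

*From positions to cells.* Say that a cell is *opened* when a $(d+1)$-st position of its support is queried. Modify the experiment so that each path cell answers its first $d$ queries with uniform bits. On being opened, it completes these answers according to $\mathcal D_b$, or arbitrarily if that is impossible. Applying Lemma 2(c) to one path cell at a time, the modification changes probabilities by at most $(u+1)\nu u^{-10}=o(1)$.

A *probe* of a cell reports whether it is on the path and, if so, its bit. The modified experiment can be simulated by probing every cell when it is opened. Indeed, a new query outside all opened path cells receives a fresh uniform bit. By Lemma 4(c), fewer than $q$ probes are used. We add one last probe, of a cell of the node that the algorithm names.

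*From cells to stages.* Consider a task with $u$ stages. In stage $j$ the player knows $\alpha_{j-1}$ and the tables of its proper ancestors, and hence all hints so far. An *operation* either reads a record of $\alpha_{j-1}$ or guesses $a^{(j)}$. A correct guess ends the stage.

To answer a probe at a node $\beta$, keep guessing the next letter of $\beta$ while $\beta$ is a proper descendant of the last known path node. A wrong guess shows that $\beta$ is off the path. Otherwise the answer is already known or needs one record. So an algorithm that names $\alpha_u$ completes all stages within $q+u\le uq_0/2$ operations. At least $u/2$ of its stages then take at most $q_0$ operations.

*One stage.* We use the following observation. Suppose items lie in groups of $h$, each group hiding one special item that remains uniform among its unread items until found. Then $X$ adaptive reads find at most $4\mathbb E[X]/h$ special items in expectation. This is because each of the first $h/2$ reads in a group succeeds with conditional probability at most $2/h$, and at most $2X/h$ groups receive more reads.

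Condition on the past, and run the player for $q_0$ operations on the null tables, declaring every guess wrong. By the observation applied to entries, it finds at most $4q_0/s$ records with key $0$ in expectation. An entry's bit is seen only through this record. By the observation applied to columns, it finds at most $16q_0/(us)$ zero entries in expectation.

This run is independent of $a^{(j)}$. It agrees with the real run until it reads an altered record or guesses $a^{(j)}$. So the stage ends within $q_0$ operations with probability at most
$$\frac{16q_0}{u^2s}+\frac{q_0}{u^7}=\frac1{64}+o(1)\le\frac1{50}.$$
By Markov's inequality, $u/2$ stages do so with probability at most $1/25$. Adding the $o(1)$ simulation error gives at most $1/20$. ∎

## Appendix B. Proofs for Section 4

### Proof of Lemma 6

Given an accuracy $\gamma$ and a risk $\zeta$, let $\hat\mu_i$ be the mean of $\lceil2\gamma^{-2}\log(2L/\zeta)\rceil$ fresh samples of state $i$. These samples are drawn only when $\hat\mu_i$ is needed. With probability at least $1-\zeta$ we have $\|\hat\mu-\mu\|_\infty\le\gamma$, and then $|f_j(\hat\mu)-f_j(\mu)|\le\gamma$. By (1), we can decide whether $f_j(\hat\mu)\ge\theta$, with error $\zeta$, from $O(R(F_j)\log(1/\zeta))$ coordinates of $\hat\mu$.

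Start with the interval $[0,1]$. While its width $\omega$ exceeds $\Delta/4$, apply this test at the midpoint with $\gamma=\omega/4$. Keep the upper or the lower three quarters according to the answer. Return the final midpoint.

In the $m$-th step from the end, take $\zeta=2^{-m}/100$. The total risk is at most $0.02$. The number of samples is of order
$$\frac{R(F_j)}{\Delta^2}\sum_{m\ge1}m\,(m+\log(2L))\,(9/16)^m=O\Big(\frac{R(F_j)\log(2L)}{\Delta^2}\Big).\qquad∎$$

### Proof of Theorem 7

The bounds on $L$ and $k(G_u)$ come from Theorem 1. Applying Lemma 6 to both moves gives $T_{\rm move}=\tilde O(u^8)/\Delta^2$.

For the lower bound, draw $x\sim\mathcal D$. Set $\mu_L=1/2$ and $\mu_i=1/2+\Delta(2x_i-1)$ for $i<L$. Then $\mu\in\mathcal S_\Delta$ and move 1 is best. If $(J,B)$ is a successful answer, then $B\setminus\{L\}$ is a witness for $x$.

It remains to simulate samples by queries; see Ben-David and Blais (2020) for a general study of such simulations. Let $\kappa=q^*/(4L)=\tilde\Theta(1)$ and $n_0=\lfloor\kappa^2/\Delta^2\rfloor$. By Pinsker's inequality, the two possible laws of the first $n_0$ samples of a state are within total variation distance $\Delta\sqrt{n_0}\le\kappa$. They can therefore be written as $(1-\kappa)\Pi+\kappa\Pi_{x_i}$, where $\Pi$ does not depend on $x_i$.

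For each $i<L$, toss a coin with heads probability $\kappa$. On tails, draw these samples from $\Pi$. On heads, query $x_i$ and draw them from $\Pi_{x_i}$. If the learner asks for more than $n_0$ samples of state $i$, query $x_i$ and generate the further samples directly.

This simulation is exact. With probability $1-o(1)$ there are at most $2\kappa L$ heads. A learner with budget $n\le\kappa^3L/\Delta^2$ then causes at most
$$2\kappa L+\frac n{n_0+1}\le3\kappa L\le q^*$$
queries. By Theorem 1, its success probability, averaged over $\mathcal D$, is at most $1/20+o(1)\le0.1$. ∎

## Appendix C. Proofs for Section 5

### Proof of Theorem 9

The query bound follows from the choice of $r$ and Eval. Call a round *clean* if Eval is correct and queries all pivotal bits of $y'$. Let $E_m$ be the event that the first $m$ rounds are clean. Then $\mathbb P(E_r)\ge0.99$, and $F(y)=1$ after round $m$ on $E_m$.

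Let $Z$ be the sum of $p_m$ over the rounds in which Eval returns $1$. We show that $Z$ is often large, and then that a large $Z$ forces success.

In round $m$, let $\pi_m$ be the number of pivotal bits of $y'$ that were outside $P$ at the start of the round, with $\pi_m=0$ if $F(y')=0$. Define
$$X_m=\frac{2p_m}{\epsilon}\,\mathbb I\{F(y')=1\}+2\epsilon\pi_m .$$
Condition on a past in $E_{m-1}$, and let $h(p)=\mathbb P(F(y')=1\mid p_m=p)$. This polynomial is nonincreasing, and $h(0)=1$. Differentiating one coordinate at a time (the Margulis–Russo formula) gives
$$\mathbb E[\pi_m\mid p_m=p]=-(1-p)h'(p).$$
Since $\epsilon\le1/2$, averaging over $p$ gives $\mathbb E[\pi_m]\ge(1-h(\epsilon))/(2\epsilon)$. The first term of $X_m$ has mean at least $h(\epsilon)$. So $X_m$ has conditional mean at least $1$.

Given $y'$, the round is clean with probability at least $1-1/(100r)$. Therefore
$$\mathbb E\sum_{m=1}^rX_m\,\mathbb I\{E_m\}\ge0.99\,r .$$

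On $E_m$, the bits counted by $\pi_m$ enter $P$, so they are never counted again or set to zero. By monotonicity they remain pivotal for every later $y$ with $F(y)=1$. Such bits belong to every minterm below $y$. Hence $\sum_m\pi_m\mathbb I\{E_m\}\le k$, and
$$0.99\,r\le\frac{2\,\mathbb E Z}{\epsilon}+2\epsilon k .$$
As $2\epsilon k=\sqrt k\le r/16$, we get $\mathbb EZ\ge0.46\,\epsilon r$. Since $Z\le\epsilon r$ and $\ell\le\epsilon r/8$, it follows that $\mathbb P(Z\ge\ell)\ge0.38$.

Now generate the deletions from independent uniform variables $\xi_{m,i}\in[0,1]$, deleting $i\notin P$ when $\xi_{m,i}\le p_m$. The algorithm needs the sequence $(\xi_{m,i})_m$ only once $i$ is queried. Condition on all the $p_m$, on the coins of Eval, and on the sequences of the queried indices. This fixes $Z$, the final set $P$, and the output. The sequences of the indices outside $P$ remain independent and uniform.

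Suppose that $Z\ge\ell$ and the output is not a witness. Then some maxterm is disjoint from the output; fix one. For the final $y$ to satisfy $F(y)=1$, an index of this maxterm outside $P$ must have escaped deletion in all rounds in which Eval returned $1$. Each index does so with probability at most $e^{-Z}$. The conditional probability that $F(y)=1$ is thus at most $3R(F)e^{-\ell}=0.01$.

Since $E_r$ implies $F(y)=1$, the algorithm succeeds with probability at least $0.38-0.01-0.01>1/3$. ∎

### Proof of Corollary 10

Run Algorithm 2 with $k=3R(F)$, both for $F$ on $x$ and for the dual function $z\mapsto1-F(1-z)$ on $1-x$. Repeat until the bits read determine $F(x)$. By Theorem 9 this takes at most three repetitions in expectation.

Conversely, the ones read by an accepting zero-error algorithm form a witness. Stopping the algorithm after $2R_0(F)$ queries finds a witness with probability at least $1/2$. So the function of Theorem 1 has $R_0(F)\ge q^*/2=\tilde\Omega(u^9)$, while $R(F)=\tilde O(u^8)$. ∎

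## Appendix D. Proofs for Section 6

### Proof of Theorem 11

Fix a move $j$ and a Boolean input $x$. Give the terminal states of move $j$ the means $x_i$, those of one other move the mean $1/2$, and all remaining states the mean $0$. This is possible because $G$ is separated. The instance lies in $\mathcal S_{1/2}$, and $j$ is best exactly when $F_j(x)=1$. Each sample can be simulated with one query, so
$$R(F_j)\le T_{\rm move}(G,1/2)\le4\,C_{\rm move}(G).\tag{5}$$

Now let $\mu\in\mathcal S_\Delta$. Take $J$ by majority vote over three runs of an optimal learner for the move. This is wrong with probability at most $0.028$. Use Lemma 6 to obtain an estimate $\hat f$ of $f_J(\mu)$, and put $\theta=\hat f-\Delta/2$. If both steps succeed, then
$$f_J(\mu)\ge\theta+3\Delta/8,\qquad\max_{j\ne J}f_j(\mu)\le\theta-3\Delta/8 .$$

Define $\hat\mu$ as in the proof of Lemma 6, with accuracy $\Delta/4$ and risk $0.01$, and let $x_i=\mathbb I\{\hat\mu_i\ge\theta\}$. When $\hat\mu$ is accurate, (1) gives $F_J(x)=1$. Run Algorithm 2 ten times on $x$, and let $B$ be the union of the outputs. Except with probability $(2/3)^{10}<0.02$, the set $B$ is a witness. It is then a lower proof set of $J$ with $\min_{i\in B}\mu_i\ge\theta-\Delta/4$, so (2) holds.

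The total risk is below $0.1$. Since $R(F_j)\le L$, the number of samples is at most
$$3\,T_{\rm move}(G,\Delta)+O\Big(\frac{\sqrt{k(G)}\,\log^3(2L)}{\Delta^2}\,\max_jR(F_j)\Big).$$
Multiplying by $\Delta^2$ and using (5) completes the proof. ∎
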